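# Minimal Message Records for Incentivizing Non-Myopic Agents in Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a designer who sends private messages to $K$ non-myopic agents in a finite-horizon dynamic system and wants them to follow prescribed strategies. States and actions become common information after one step, but messages do not. In their place the designer publishes a *receipt*, which it must choose before the agents act. We ask how long the receipt must be, in the worst case over systems, for the designer to do as well as when all messages are published. Let each agent have $q$ messages and $q$ actions, and fix $q\ge2$ and a horizon $T\ge2$. Under exact sequential rationality, general prescribed strategies require all $K\log_2 q$ bits. For obedience, the required number of receipt values equals the least number of single-error-correcting codes that partition the message vectors, which amounts to $\log_2K+O(1)$ bits. If a fixed, sufficiently small error is allowed in the incentive constraints and in the designer's reward, general prescribed strategies require $\Theta(\log\log K)$ bits, while obedience requires $\log_2\log_2\log_2K+O(1)$ bits.

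## I. Introduction

In information design, a designer influences self-interested agents through the messages it sends them [1], [2]. When the interaction is dynamic and the agents are non-myopic, the designer has a second instrument. It can make its future behavior depend on whether the agents responded to their messages as intended. To use this instrument, it needs some record of what the messages were.

The literature usually takes this record to be complete. Mediators in multistage games remember their past recommendations [3], [4], and mediated contracts pay agents as a function of the whole recommendation profile [5]. Recent algorithms for non-myopic agents compress the past into promised rewards, but the promises are updated using the entire current recommendation [6]–[8].

The role of the record is especially visible in the model of Sun and Nayyar [9]. Following [10], they assume that beliefs based on common information do not depend on strategies. This prevents the designer from keeping its past messages as private information, since the belief about those messages would then depend on its strategy. Both extremes of disclosure appear in [9]. Their one-step delayed sharing structure publishes every message, whereas their congestion example publishes only states and actions. Their model also allows intermediate cases, because the designer draws an action of its own jointly with the messages, and that action can be published.

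We use such an action as a receipt for the messages, and ask how many values it needs in order to be as useful as full disclosure. We assume that states and actions are published with a delay of one step and that each of the $K$ agents has $q$ messages and $q$ actions. Incentive compatibility means common information based sequential rationality (CISR) as defined in [9], either exactly or up to an error $\epsilon$ that is also allowed in the designer's reward. For fixed $q\ge2$, $T\ge2$ and $0<\epsilon\le1/400$, with total rewards in $[0,1]$, the worst-case receipt length in bits per time step is as follows.

| | General prescribed strategies | Obedience |
|---|---|---|
| Exact CISR | $K\log_2q$ | $\log_2K+O(1)$ |
| $\epsilon$-CISR | $\Theta(\log\log K)$ | $\log_2\log_2\log_2K+O(1)$ |

The closest earlier results concern correlated equilibria with small support in one-shot games. Germano and Lugosi [11] obtain exact equilibria supported on $O(Kq^2)$ action profiles. Babichenko, Barman and Peretz [12] show that, for fixed $\epsilon$, $O(q\log q+\log K)$ samples from any correlated equilibrium form an approximate one, and that this number of samples is nearly optimal. Their sampling argument extends to our setting and gives a receipt with $O(\log K)$ values, namely the index of the sample. We show that for obedience this is exponentially too large: the correct number of values is $\Theta(\log\log K)$. For general prescribed strategies, in contrast, sampling gives the right number of bits up to a factor that tends to one as $\epsilon\to0$.

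Our approach treats the observed actions as a copy of the messages that one agent may have corrupted. The use of syndromes and graph colorings for compression with side information is due to Wyner [13] and Witsenhausen [14], and it gives the exact upper bound for obedience. The matching lower bound requires a separate argument, because the designer is free to change its messages and need not recover them. The approximate upper bound rests on a coding lemma: for any distribution on $s$ message vectors, a receipt with $O(q^2\log(2s)/\delta)$ values corrects the deviations of each individual agent with probability $1-\delta$, however many agents there are.

*Notation:* We write $[L]=\{1,\dots,L\}$ and $\mathcal Q=\{0,\dots,q-1\}$. Superscripts index agents and subscripts index time. For $m,m'\in\mathcal Q^K$, $\Delta(m,m')$ is the set of coordinates in which they differ, $m^{-i}$ omits coordinate $i$, and $m[i\leftarrow u]$ replaces it by $u$. The $i$th unit vector is $\mathbf e_i$, and $\mathbb 1\{\cdot\}$ is an indicator. $H$ denotes entropy in bits and $H_2$ the binary entropy function.

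*Organization:* Section II describes the model. Section III reduces the construction of receipts to a decoding problem. Sections IV and V treat exact and approximate CISR, respectively, and Section VI discusses the scope of the results. The longer proofs are in the appendices.

## II. Model and Problem Formulation

There is one designer, indexed by $0$, and there are $K\ge2$ agents. The horizon is $T\ge2$ and all variables take values in finite sets. The state evolves according to
$$X_{t+1}=f_t(X_t,A_t,U_t,N_t),$$
where $A_t$ is the designer's action, $U_t\in\mathcal Q^K$ is the vector of agents' actions, $q\ge 2$, and $X_1,N_1,\dots,N_T$ are independent. At time $t$, participant $i\in\{0,\dots,K\}$ observes the common information $C_t$ and private information $P^i_t$, which is a fixed function of $X_t$.

*Messages and prescribed strategies:* The designer generates $M_t\in\mathcal Q^K$ and sends $M^i_t$ privately to agent $i$, who plays $U^i_t=g^i_t(M^i_t,P^i_t,C_t)$. The designer wants agent $i$ to play $h^i_t(M^i_t,P^i_t)$ for given functions $h^i_t$. (Dependence on past states and actions can be accommodated by enlarging the state.) *Obedience* is the case $h^i_t(m,p)=m$.

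*Reward structure:* Participant $i$ receives $r^i_t(X_t,A_t,U_t)\ge0$, normalized so that $\sum_t\max r^i_t\le1$. The dynamics, observations, rewards and prescribed strategies together form an *instance*.

*Information structures:* We compare two structures, both with $C_1=\emptyset$.

1. *Full disclosure.* The designer draws $(M_t,A_t)\sim g_t(\cdot\mid P^0_t,C_t)$, and
$$C_{t+1}=(C_t,X_t,A_t,U_t,M_t).$$
2. *$L$ receipts.* The designer draws $(M_t,A_t,B_t)\sim g_t(\cdot\mid P^0_t,C_t)$ with $B_t\in[L]$, and
$$C_{t+1}=(C_t,X_t,A_t,U_t,B_t).$$

The receipt $B_t$ affects neither dynamics nor rewards. It is chosen before the agents act and revealed afterwards. In both structures, the law of $X_t$ given $C_t$ is determined by the last state and actions. Both are therefore $K$-agent cases of the model in [9], with $(A_t,B_t)$ as the designer's action in the second. A realization $c_t$ is called *possible* if it has positive probability under some strategy profile, and we consider only such realizations.

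*Incentive compatibility:* For a designer strategy $g=g_{1:T}$, define the value functions
$$W^i_t(c_t)=\mathbb E^{(g,h)_{t:T}}\Big[\sum_{k=t}^Tr^i_k(X_k,A_k,U_k)\Bigm|c_t\Big],\qquad i=0,\dots,K,$$
with $W^i_{T+1}=0$. The designer's total expected reward is $J(g)=W^0_1(\emptyset)$.

**Definition 1.** A designer strategy $g$ *satisfies $\epsilon$-CISR* if, for every agent $i$, time $t$, realization $c_t$ and agent strategy $g^i$,
$$\mathbb E^{(g,g^i,h^{-i})_{t:T}}\Big[\sum_{k=t}^Tr^i_k(X_k,A_k,U_k)\Bigm|c_t\Big]\le W^i_t(c_t)+\epsilon .$$
For $\epsilon=0$ this is the non-myopic CISR condition of [9], and we say that $g$ *satisfies CISR*.

**Definition 2.** An integer $L$ is *$\epsilon$-sufficient* for an instance if, for every full-disclosure strategy $g$ satisfying CISR, some $L$-receipt strategy $g'$ satisfies $\epsilon$-CISR and has $J(g')\ge J(g)-\epsilon$.

The value $L=q^K$ is always sufficient, since the receipt can then be $M_t$ itself.

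**Problem 1.** Given $K,q,T$ and $\epsilon\ge0$, find the least integer $L^{\rm gen}_\epsilon$ that is $\epsilon$-sufficient for all instances, and the least integer $L^{\rm ob}_\epsilon$ that is $\epsilon$-sufficient for all instances that prescribe obedience.

## III. Reduction to a Decoding Problem

We begin with a version of the one-step characterization in [9, Lemma 1] that allows for errors. Fix either information structure, a designer strategy $g$, and arbitrary functions $\widetilde W^i_t(c_t)$ with $\widetilde W^i_{T+1}=0$. Let $\Gamma^i_t(c)$ be the value of
$$\mathbb E\big[r^i_t(X_t,A_t,U_t)+\widetilde W^i_{t+1}(C_{t+1})\mid C_t=c\big]$$
when the designer uses $g_t$ and all agents follow $h_t$. A *rule* for agent $i$ is a map $\phi$ from $(M^i_t,P^i_t)$ to $\mathcal Q$. Let $\Gamma^i_t(c,\phi)$ be the same expectation when agent $i$ alone switches to $\phi$. We call these numbers the *one-step values* of $(g,\widetilde W)$.

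**Lemma 1.** Suppose that, for all $t$, $c$ and $\phi$,
$$|\Gamma^i_t(c)-\widetilde W^i_t(c)|\le\alpha\quad(i\ge0),\qquad \Gamma^i_t(c,\phi)\le\widetilde W^i_t(c)+\beta\quad(i\ge1).\tag{1}$$
Then $g$ satisfies $T(\alpha+\beta)$-CISR and $|J(g)-\widetilde W^0_1(\emptyset)|\le T\alpha$. Conversely, if $g$ satisfies CISR, then (1) holds with $\widetilde W=W$ and $\alpha=\beta=0$.

*Proof.* At a fixed $c_t$, any agent strategy acts as a rule. Backward induction therefore shows that $|W^i_t-\widetilde W^i_t|\le(T-t+1)\alpha$, and that the reward-to-go under any $g^i$ is at most $\widetilde W^i_t+(T-t+1)\beta$. This gives the first statement. For the converse, the first condition is the recursion for $W$. The second is Definition 1 applied to a strategy that departs from $h^i$ only at time $t$. ∎

The next lemma confirms that full disclosure is the right benchmark.

**Lemma 2.** For every $L$-receipt strategy $g$ satisfying CISR, some full-disclosure strategy $\bar g$ satisfies CISR and has $J(\bar g)=J(g)$.

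*Proof.* For a full-disclosure realization $c$ at time $t$ and $\mathbf b\in[L]^{t-1}$, let $c^{\mathbf b}$ be $c$ with its messages replaced by $\mathbf b$. Starting from the empty sequence, define $\bar g$ and distributions $\lambda(\cdot\mid c)$ on receipt sequences by
$$\bar g_t(m,a\mid p^0,c)=\sum_{\mathbf b,b}\lambda(\mathbf b\mid c)\,g_t(m,a,b\mid p^0,c^{\mathbf b}),$$
$$\lambda(\mathbf b,b\mid c,x,a,u,m)=\frac{\lambda(\mathbf b\mid c)\,g_t(m,a,b\mid p^0,c^{\mathbf b})}{\bar g_t(m,a\mid p^0,c)}.$$
Here $p^0$ is the designer's observation of $x$, and any distribution may be used when the denominator vanishes. Put $\widetilde W^i_t(c)=\sum_{\mathbf b}\lambda(\mathbf b\mid c)W^i_t(c^{\mathbf b})$. Substitution shows that each one-step value of $(\bar g,\widetilde W)$ at $c$ is the $\lambda(\cdot\mid c)$-average of the corresponding values of $(g,W)$ at $c^{\mathbf b}$. Hence (1) holds with $\alpha=\beta=0$. ∎

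Now let $g$ be a full-disclosure strategy satisfying CISR, with value functions $W$. A full-disclosure strategy $\hat g$ is *$\alpha$-close* to $g$ if corresponding one-step values of $(\hat g,W)$ and $(g,W)$ differ by at most $\alpha$.

**Lemma 3.** Let $\hat g$ be $\alpha$-close to $g$. Suppose that for each $t,c,p^0$ there are an encoder $b:\mathcal Q^K\to[L]$ and a decoder $d:\mathcal Q^K\times[L]\to\mathcal Q^K$ with the following property. Under $\hat g$, given $C_t=c$ and $P^0_t=p^0$, the event $d(U_t,b(M_t))=M_t$ has

1. probability one if all agents follow $h_t$;
2. probability at least $1-\delta$ if any single agent switches to any rule.

Then some $L$-receipt strategy $g'$ satisfies $T(2\alpha+\delta)$-CISR and has $|J(g')-J(g)|\le T\alpha$.

*Proof.* Associate a full-disclosure realization $\hat c_t$ with each $L$-receipt realization $c_t$ as follows. Let $\hat c_1=\emptyset$. If $c_{t+1}=(c_t,x,a,u,\ell)$, let $\hat c_{t+1}=(\hat c_t,x,a,u,d(u,\ell))$, where $d$ is the decoder for $\hat c_t$ and the designer's observation of $x$.

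At $c_t$, the strategy $g'$ draws $(M_t,A_t)$ from $\hat g_t(\cdot\mid P^0_t,\hat c_t)$ and applies the corresponding encoder to obtain $B_t$. Put $\widetilde W^i_t(c_t)=W^i_t(\hat c_t)$, which lies in $[0,1]$. When all agents comply, the one-step values of $(g',\widetilde W)$ at $c_t$ equal those of $(\hat g,W)$ at $\hat c_t$. When one agent switches, they differ by at most $\delta$. Thus (1) holds with $\beta=\alpha+\delta$. ∎

## IV. Exact Sequential Rationality

Call a subset of $\mathcal Q^K$ a *code* if any two of its elements differ in at least three coordinates. Let $\chi(K,q)$ be the least number of codes that partition $\mathcal Q^K$.

**Theorem 1.** For all $K,q,T\ge2$,
$$L^{\rm ob}_0=\chi(K,q),\qquad L^{\rm gen}_0=q^K .$$
Moreover, for $K\ge3$ there is an instance with obedience and no private information for which no $L<K$ is $0$-sufficient.

*Proof.* We have already noted that $L^{\rm gen}_0\le q^K$. For obedience, take a partition into $\chi(K,q)$ codes and let $b(m)$ be the index of the code containing $m$. At most one word of code $\ell$ differs from a given $u$ in at most one coordinate. Let $d(u,\ell)$ be that word if it exists, and arbitrary otherwise. Lemma 3 applies with $\hat g=g$ and $\alpha=\delta=0$. For the lower bounds, see Appendix A. ∎

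By Lemma 2 and Theorem 1, when obedience is prescribed, the non-myopic optimization problem of [9] has the same optimal value with $\chi(K,q)$ receipts as with full disclosure. The threshold satisfies
$$\max\{q^2,\;K(q-1)+1\}\le\chi(K,q)\le4q\max\{K,q\}.\tag{2}$$
For the lower bound, the vectors supported on the first two coordinates lie in distinct codes, and so do the vectors with at most one nonzero entry. For the upper bound, take a prime $p$ between $\max\{K,q\}$ and twice that number, and group vectors by the pair
$$\Big(\sum_im^i\bmod(2q-1),\ \ \sum_ii\,m^i\bmod p\Big).$$
Suppose two vectors in one group agree outside coordinates $i\ne j$, where their differences are $y$ and $y'$. The first component forces $y'=-y$. The second gives $(i-j)y\equiv0\pmod p$, so $y=0$. In particular, $\log_2\chi(K,q)=\log_2K+O(1)$ for fixed $q$.

### A. Examples

*The congestion example:* The example in [9] has ten drivers and two routes. Suppose the drivers are non-myopic. Write their indices $1,\dots,10$ in binary, and let the receipt be the bitwise sum modulo two of the indices of the drivers sent to the risky route. Adding the same sum for the drivers seen on that route gives zero if everyone obeyed, and the deviator's index if one driver did not. These four bits attain the full-disclosure optimum for any rewards. Since $\chi(10,2)\ge11$, three bits fail for some instances with ten binary agents.

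*Few agents:* For two agents, $\chi(2,q)=q^2$, so no compression is possible in the worst case. For four agents, a code has at most $q^2$ words, and codes of that size correspond to pairs of orthogonal Latin squares of order $q$. The translates of such a code in its last two coordinates partition $\mathcal Q^4$. Orthogonal pairs exist exactly when $q\notin\{2,6\}$ [15]. Hence $q^2$ receipt values suffice for all four-agent instances with obedience if and only if $q\notin\{2,6\}$.

*Binary actions:* The results of [16], [17] on $\chi(K,2)$ give $L^{\rm ob}_0=(1+o(1))K$, and $L^{\rm ob}_0=13$ for $K=8$.

## V. Approximate Sequential Rationality

We proceed in two steps. The first reduces the number of message vectors in use, by adapting the sampling argument of [12]. Its bound does not depend on the sizes of the state and observation spaces.

**Lemma 4.** Let $g$ be a full-disclosure strategy satisfying CISR, let $0<\delta\le1$, and let $s=\lceil(q^4+2\ln K)/\delta^2\rceil$. There is a strategy $\hat g$ that is $\delta$-close to $g$ and for which every $\hat g_t(\cdot\mid p^0,c)$ is supported on at most $s$ points.

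*Proof.* See Appendix B. ∎

The second step compresses the remaining $s$ vectors into $O(\log s)$ receipt values.

**Lemma 5.** Let $\mu$ be a distribution on $\mathcal Q^K$ whose support $\mathcal S$ has at most $s$ elements, and let $0<\delta\le1$. There are an integer
$$L\le13q^2\ln(2s)/\delta$$
and maps $b:\mathcal S\to[L]$, $d:\mathcal Q^K\times[L]\to\mathcal Q^K$ such that $d(m,b(m))=m$ for all $m\in\mathcal S$ and, for every $i\in[K]$,
$$\mu\big\{m:\ d(m[i\leftarrow u],b(m))\ne m\text{ for some }u\in\mathcal Q\big\}\le\delta .$$

*Proof.* See Appendix C. ∎

**Remark 1.** A corrupted vector may be within one coordinate of all $s$ vectors in $\mathcal S$, so the receipt cannot separate every pair of confusable vectors. Nor can we settle for a small error on average over agents, since each agent has its own incentive constraint. The proof resolves ambiguities by priorities taken from a Perron eigenvector, which keeps the errors small for every agent at once.

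### A. Obedience

For $0<\epsilon\le1$, put
$$s_\epsilon=\big\lceil9T^2(q^4+2\ln K)/\epsilon^2\big\rceil .$$

**Theorem 2.** For all $K,q,T\ge2$ and $0<\epsilon\le1$,
$$L^{\rm ob}_\epsilon\le\frac{39q^2T}{\epsilon}\ln(2s_\epsilon).$$
If also $\epsilon\le1/16$ and $K\ge4$, then with $k=\lfloor1/(8\epsilon)\rfloor$,
$$L^{\rm ob}_\epsilon\ge\frac k4\left\lfloor\frac{\ln\log_2(K/2)}{1+\ln k}\right\rfloor,$$
and this bound is witnessed by an instance with no private information. Consequently, $L^{\rm ob}_\epsilon=\Theta(\log\log K)$ for fixed $q$, $T$ and $0<\epsilon\le1/16$.

*Proof.* Let $\delta=\epsilon/(3T)$ and take $\hat g$ from Lemma 4, so that $s=s_\epsilon$. Apply Lemma 5 to the message marginal of each $\hat g_t(\cdot\mid p^0,c)$, extending the encoder arbitrarily outside its support. If all agents obey, then $U_t=M_t$. If agent $i$ uses any other rule, then $U_t=M_t[i\leftarrow u]$ for some $u$. Thus Lemma 3 applies with $\alpha=\delta$, which proves the upper bound. For the lower bound, see Appendix D. ∎

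### B. General Prescribed Strategies

Under a general prescribed strategy, a compliant agent's action need not reveal its message. The next theorem shows that the compression of Lemma 5 is then unavailable.

**Theorem 3.** For all $K,q,T\ge2$ and $0<\epsilon\le1$, we have $L^{\rm gen}_\epsilon\le s_\epsilon$. If also $\epsilon\le1/400$ and $K\ge8$, then
$$\log_2L^{\rm gen}_\epsilon\ge\big(1-2\epsilon-H_2(5\sqrt\epsilon)\big)\big\lfloor\log_2\log_2(K/2)\big\rfloor-1 .$$
The coefficient is positive in this range and tends to one as $\epsilon\to0$. Consequently, $\log_2L^{\rm gen}_\epsilon=\Theta(\log\log K)$ for fixed $q$, $T$ and $0<\epsilon\le1/400$.

*Proof.* Take $\hat g$ as in the proof of Theorem 2, and let the receipt be the index of $M_t$ among the message vectors in the support of $\hat g_t(\cdot\mid p^0,c)$. Decoding never fails, so Lemma 3 gives the upper bound. For the lower bound, see Appendix E. ∎

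## VI. Discussion and Conclusion

### A. Scope of the results

All our lower bounds use two time steps, and the agents' second actions are irrelevant. They therefore also apply to a designer who keeps the receipt secret. In that reading, they bound the memory the designer needs between sending messages and seeing actions.

The approximate upper bounds rely on two features of the formulation. First, the decoder uses $P^0_t$, so the designer's observation must become public after one step. Second, Definition 1 bounds an agent's expected gain given $c_t$. When $\epsilon>0$, the gain given a rarely sent message may exceed $\epsilon$.

Our constructions transform a given full-disclosure strategy, and we make no claim about the cost of computing one. For fixed $q$ and $T$ and large $K$, the two bounds in Theorem 2 differ by a factor $O(\log(1/\epsilon))$. We have not closed this gap or determined the best dependence of the approximate bounds on $q$ and $T$.

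### B. Conclusion

We asked how much of its private messages a designer must place in the common information when states and actions are published after one step. We determined the worst-case answer exactly under CISR, and determined the order of growth of its bit length in $K$ under $\epsilon$-CISR for small fixed $\epsilon$. Depending on whether the constraints are exact and whether obedience is prescribed, the number of bits has order $K$, $\log K$, $\log\log K$ or $\log\log\log K$.

## Appendix A: Proof of the Lower Bounds in Theorem 1

*Test instances:* All lower bounds in the paper use instances of the following form. Rewards vanish after time $2$. At time $1$ the designer observes nothing and has no action $A_1$, while every agent observes $X_1$. At time $2$ the designer chooses $A_2\in\{0,\dots,K\}$, and agent $i$ receives $F^i\,\mathbb 1\{A_2\ne i\}$ for a constant $F^i\ge0$. We say that agent $i$ is *fined* if $A_2=i$. The agents' actions at time $2$ affect no reward, so only their incentives at time $1$ matter. We drop the subscript $1$.

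For our purposes, an $L$-receipt strategy consists of a law of $(M,B)$, independent of $X$, and probabilities $\sigma(i\mid x,u,b)$ of choosing $A_2=i$. The *standard strategy with law $\mu$* is the full-disclosure strategy that draws $M\sim\mu$ and fines agent $i$ exactly when $i$ is the only agent who departed from its prescribed action.

In this appendix we ignore the normalization of the agents' rewards, since rescaling them does not affect exact CISR.

*Obedience:* Let $X$ be uniform on $\mathcal Q^K$, and set
$$r^i_1(x,u)=\mathbb 1\{u^i=x^i\}-\mathbb 1\{u=x\},\qquad F^i=F:=1-q^{1-K}.$$
The designer receives $\mathbb 1\{A_2=0\}$. Under the standard strategy with uniform law, a deviation gains at most $F$ in expectation at time $1$ and costs $F$ at time $2$. This strategy therefore satisfies CISR and has $J=1$.

Consider an $L$-receipt strategy that satisfies CISR and has $J=1$. Call $(m,b)$ *used* if it has positive probability. Since $J=1$,
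$$\sigma(0\mid x,m,b)=1\quad\text{for all $x$ and all used }(m,b).\tag{3}$$
Fix $x$, $i$ and $k\ne x^i$ with $\mathbb P(M^i=k)>0$. In state $x$, agent $i$ can switch from $k$ to $x^i$. CISR requires
$$1-\mathbb P(M^{-i}=x^{-i}\mid M^i=k)\le F\;\mathbb E\big[\sigma(i\mid x,M[i\leftarrow x^i],B)\mid M^i=k\big]\le F.\tag{4}$$
Thus each of the $q^{K-1}$ values of $M^{-i}$ has conditional probability at least $q^{1-K}$, and equality must hold throughout (4). It follows that $M^{-i}$ is uniform and independent of $M^i$ for every $i$. As $K\ge2$, $M$ is uniform. It also follows that
$$\sigma(i\mid x,m[i\leftarrow x^i],b)=1\quad\text{whenever $(m,b)$ is used and }m^i\ne x^i.\tag{5}$$

Suppose $(m,b)$ and $(m',b)$ are both used. If $\Delta(m,m')=\{i\}$, then (5) with $x=m'$ contradicts (3). If $\Delta(m,m')=\{i,j\}$ with $i\ne j$, take $x=m[i\leftarrow m'^i]=m'[j\leftarrow m^j]$. Then (5) gives $\sigma(i\mid x,x,b)=\sigma(j\mid x,x,b)=1$, which is impossible. Hence the $L$ sets $\{m:(m,b)\text{ is used}\}$ are codes. They cover $\mathcal Q^K$, so $L\ge\chi(K,q)$.

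*General prescribed strategies:* Enlarge the state to a pair $(x,j)$, uniform on $\mathcal Q^K\times\{0,\dots,K\}$. When $j=0$, everything is as above. When $j\ge1$, agent $j$ is prescribed obedience and receives $F\,\mathbb 1\{u^j=x^j\}$ at time $1$, while the other agents are prescribed action $0$ and receive nothing at time $1$. The standard strategy with uniform law again satisfies CISR and has $J=1$.

Consider an $L$-receipt strategy with the same two properties. The states with $j=0$ force $M$ to be uniform, by (4). Suppose $(m,b)$ and $(m',b)$ are used and $m^j\ne m'^j$. In state $(m',j)$, agent $j$ gains $F$ by switching from $m^j$ to $m'^j$, so it must then be fined with probability one. But the resulting state, actions and receipt $b$ also arise when $(m',b)$ is drawn and everyone complies. This contradicts $J=1$. Each receipt is thus used with at most one vector, and $L\ge q^K$.

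*No private information:* Let $K\ge3$, let the state be constant, and prescribe obedience. With indices modulo $K$, set
$$r^i_1(u)=\mathbb 1\{u=0\}+(K-1)\,\mathbb 1\{u=\mathbf e_i+\mathbf e_{i+1}\},\qquad F^i=1.$$
The designer receives $\mathbb 1\{U\in\{\mathbf e_1,\dots,\mathbf e_K\}\}$. Under the standard strategy with the uniform law on unit vectors, a deviation gains at most $1$ in expectation given the message. So this strategy satisfies CISR and has $J=1$.

For an $L$-receipt strategy with these properties, put $\mu_i=\mathbb P(M=\mathbf e_i)$, so that $\sum_i\mu_i=1$. Agent $i$'s switch from $0$ to $1$ gives $(K-1)\mu_{i+1}\le1-\mu_i$. Summing over $i$ shows that all these inequalities are equalities. Each $\mu_i$ is at most $1/(K-1)<1$, so each $\mu_{i+1}$ is positive. Agent $i$'s switch from $1$ to $0$ gains $1$, so $\sigma(i\mid0,b)=1$ whenever $(\mathbf e_i,b)$ is used. Different unit vectors therefore use different receipts, and $L\ge K$. ∎

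## Appendix B: Proof of Lemma 4

Fix $t$ and $c$. A *plan* $\omega$ assigns a pair $(m,a)$ to each $p^0$. Generate a random plan by sampling independently from $g_t(\cdot\mid p^0,c)$ for each $p^0$. Draw $s$ independent plans, and let $\hat g_t(\cdot\mid\cdot,c)$ follow one of them chosen uniformly. Each one-step value of $(\hat g,W)$ at $c$ is then an average of $s$ independent $[0,1]$-valued variables whose mean is the corresponding value of $(g,W)$. Let $D^i$ be the largest absolute error among participant $i$'s one-step values at $c$.

For an agent $i$, an observation $p$ of positive probability, and $k,u\in\mathcal Q$, define
$$Y_{p,k,u}(\omega)=\mathbb E\big[\mathbb 1\{M^i_t=k\}\,(r^i_t+W^i_{t+1}(C_{t+1}))\mid c,\,P^i_t=p\big]\in[0,1],$$
where the designer follows $\omega$, agent $i$ plays $u$, and the others follow $h_t$. The one-step value of a rule $\phi$ under $\omega$ is
$$\sum_p\mathbb P(P^i_t=p\mid c)\sum_kY_{p,k,\phi(k,p)}(\omega).$$
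The sample mean of each $Y_{p,k,u}$ has expected absolute error at most $1/(2\sqrt s)$. Summing over all $k,u$ and averaging over $p$ gives $\mathbb ED^i\le q^2/(2\sqrt s)\le\delta/2$. The designer has a single one-step value, so the same bound holds for $D^0$.

Replacing one plan changes $D^i$ by at most $1/s$. McDiarmid's bounded differences inequality gives
$$\mathbb P(D^i>\delta)\le\exp(-s\delta^2/2)\le e^{-8}/K.$$
Since $(K+1)e^{-8}/K<1$, some choice of plans has $D^i\le\delta$ for all $i$. The functions $W$ are fixed throughout, so this choice can be made separately for each $t$ and $c$. ∎

## Appendix C: Proof of Lemma 5

Put $\psi(m)=\sqrt{\mu(m)}$ and $\kappa=\tfrac12q^2\ln(2s)$. Define a symmetric nonnegative $K\times K$ matrix $G$ by $G_{ii}=0$ and
$$G_{ij}=\sum_{(m,m'):\,\Delta(m,m')=\{i,j\}}\psi(m)\psi(m'),\qquad i\ne j,$$
where the sum is over ordered pairs. Let $\lambda\ge0$ be its largest eigenvalue.

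*Step 1: An eigenvalue bound.* We show that
$$\lambda+q-1\le\kappa.\tag{6}$$
The exponential moment argument used here is the one behind Chang's inequality [18]. Related eigenvalue bounds for small subsets of the cube appear in [19].

Let $\Lambda_i$ be the matrix indexed by $\mathcal Q^K$ whose $(y,m)$ entry is $\mathbb 1\{\Delta(y,m)=\{i\}\}$. For $i\ne j$, a vector $y$ with $\Delta(y,m)=\{i\}$ and $\Delta(y,m')=\{j\}$ exists exactly when $\Delta(m,m')=\{i,j\}$, and it is then unique. Hence $\langle\Lambda_i\psi,\Lambda_j\psi\rangle=G_{ij}$. Since $\psi\ge0$ and $\|\psi\|_2=1$, we also have $\|\Lambda_i\psi\|_2^2\ge q-1$. Take a unit eigenvector $z$ of $G$ for $\lambda$, and put $\Lambda=\sum_iz_i\Lambda_i$. Then
$$\|\Lambda\psi\|_2^2\ge\lambda+q-1.\tag{7}$$

Each $\Lambda_i$ acts on one coordinate, with eigenvalue $q-1$ once and $-1$ with multiplicity $q-1$. A uniformly chosen eigenvalue of $\Lambda$ is therefore distributed as $\sum_iz_i\xi_i$, where the $\xi_i$ are independent, have mean zero, and take values in $\{-1,q-1\}$. For $\theta>0$, the matrix $\cosh(\theta\Lambda)$ is positive semidefinite. It commutes with translations modulo $q$, so its diagonal is constant. By Hoeffding's lemma, that constant is
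$$\mathbb E\cosh\Big(\theta\sum_iz_i\xi_i\Big)\le e^{\theta^2q^2/8},$$
and it bounds every entry in absolute value.

The function $y\mapsto\cosh(\theta\sqrt y)$ is convex on $[0,\infty)$. Expanding $\psi$ in eigenvectors of $\Lambda$ and applying Jensen's inequality,
$$\tfrac12e^{\theta\|\Lambda\psi\|_2}\le\cosh(\theta\|\Lambda\psi\|_2)\le\langle\psi,\cosh(\theta\Lambda)\psi\rangle\le\|\psi\|_1^2\,e^{\theta^2q^2/8}\le s\,e^{\theta^2q^2/8}.$$
The choice $\theta=4\|\Lambda\psi\|_2/q^2$ gives $\|\Lambda\psi\|_2^2\le\kappa$. With (7), this proves (6).

*Step 2: The decoder.* Applying the Perron–Frobenius theorem to each irreducible block of $G$ gives a strictly positive vector $v$ with $Gv\le\lambda v$ entrywise. (Put $v_i=1$ if row $i$ is zero.) For $m\in\mathcal S$ and $i\in[K]$, let the set of *rivals* $\mathcal R_i(m)$ consist of those $m'\in\mathcal S$ for which either

- $\Delta(m,m')=\{i\}$, or
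- $\Delta(m,m')=\{i,j\}$ for some $j\ne i$, and $v_j\psi(m')\ge v_i\psi(m)$.

There are at most $q-1$ rivals of the first kind. For the second kind, we bound the indicator of the inequality by the ratio of its two sides, as in standard guessing bounds [20]. Using (6), for every $i$,
$$\sum_m\mu(m)\,|\mathcal R_i(m)|\le q-1+\sum_{j\ne i}\frac{v_j}{v_i}G_{ij}\le q-1+\lambda\le\kappa.\tag{8}$$

Given any encoder $b$, define $d(y,\ell)$ as follows. If $y\in\mathcal S$ and $b(y)=\ell$, return $y$. Otherwise, consider the pairs $(m',j)$ with $m'\in\mathcal S$, $b(m')=\ell$ and $\Delta(m',y)=\{j\}$. Return the vector of a pair maximizing $v_j\psi(m')$, or $y$ if there is no such pair.

By construction, $d(m,b(m))=m$. Now let $y=m[i\leftarrow u]\ne m$, and suppose $d(y,b(m))=m'\ne m$. Since $(m,i)$ is an eligible pair, we have $m'\in\mathcal S$ and $b(m')=b(m)$. If $m'=y$ or $\Delta(m',y)=\{i\}$, then $m'$ is a rival of the first kind. Otherwise $(m',j)$ was preferred to $(m,i)$ for some $j\ne i$, so $m'$ is a rival of the second kind. It thus suffices to find $b$ such that, for every $i$,
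$$Y_i:=\mu\{m:\ b(m)=b(m')\text{ for some }m'\in\mathcal R_i(m)\}\le\delta.$$

*Step 3: The encoder.* Put $\tau=\delta/(16\ln(2s))$ and $L_0=\lceil16\kappa/\delta\rceil$. Give each vector with $\mu(m)>\tau$ a receipt value of its own. Let $\mathcal S_0$ be the set of remaining vectors, and assign them independent uniform values from $L_0$ further ones. The total number of values is at most
$$\frac1\tau+L_0\le\frac{(16+8q^2)\ln(2s)}{\delta}+1\le\frac{13q^2\ln(2s)}{\delta}.$$
Only vectors in $\mathcal S_0$ can share a value.

The collision events are dependent, so we decouple them. Let $\mathcal S_1$ be a uniformly random subset of $\mathcal S_0$, independent of $b$, and put
$$Y'_i=\mu\{m\in\mathcal S_1:\ b(m)=b(m')\text{ for some }m'\in\mathcal R_i(m)\setminus\mathcal S_1\}.$$
For fixed $b$, each $m$ counted in $Y_i$ is counted in $Y'_i$ with probability at least $1/4$. Hence $Y_i\le4\,\mathbb E[Y'_i\mid b]$, and Jensen's inequality gives $\mathbb Ee^{Y_i/(4\tau)}\le\mathbb Ee^{Y'_i/\tau}$.

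Now condition on $\mathcal S_1$ and on the values of $b$ outside $\mathcal S_1$. The vectors $m\in\mathcal S_1$ are counted in $Y'_i$ independently, each with probability at most $|\mathcal R_i(m)|/L_0$. Using $\mu(m)\le\tau$, the inequality $e^y-1\le2y$ on $[0,1]$, and (8),
$$\mathbb Ee^{Y'_i/\tau}\le\exp\Big(\frac{2}{\tau L_0}\sum_m\mu(m)|\mathcal R_i(m)|\Big)\le e^{\delta/(8\tau)}.$$
By Markov's inequality, $\mathbb P(Y_i>\delta)\le e^{-\delta/(8\tau)}=1/(4s^2)$.

Finally, $Y_i$ is identically zero unless $i\in\Delta(m,m')$ for some $m,m'\in\mathcal S$ with $|\Delta(m,m')|\le2$. There are fewer than $s^2$ such $i$. With probability at least $3/4$, therefore, $Y_i\le\delta$ for every $i$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 2

Let $w=\lfloor\ln\log_2(K/2)/(1+\ln k)\rfloor$. We may assume $w\ge1$. Put $n=kw$, and let $\mathcal S$ be the set of binary vectors of length $n$ with exactly $w$ ones. Since $k\ge2$,
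$$n\le|\mathcal S|\le(ek)^w\le\log_2(K/2),\qquad\text{so}\qquad n+2^{|\mathcal S|}\le K.$$

*The instance:* We use a test instance from Appendix A with constant state and obedience. Agents $1,\dots,n$ are *workers*, with $r^i_1=\frac12\mathbb 1\{u^i=0\}$ and $F^i=\frac12$. All other agents have $F^i=0$. For each $D\subseteq\mathcal S$ there is a *bettor*, who receives $|D|/|\mathcal S|$ for action $0$ and $\mathbb 1\{u^{1:n}\in D\}$ for any other action. (Tests indexed by subsets are a standard way to force large supports; see [21].) Any remaining agents have zero reward. Identify $\mathcal S$ with a subset of $\mathcal Q^K$ by appending zeros, and let the designer receive $\mathbb 1\{U\in\mathcal S\}$.

Under the standard strategy with the uniform law on $\mathcal S$, a worker gains at most its fine and the bettors are indifferent. So this strategy satisfies CISR and has $J=1$. Consider an $L$-receipt strategy that satisfies $\epsilon$-CISR and has $J\ge1-\epsilon$, that is, $\mathbb P(M\in\mathcal S)\ge1-\epsilon$.

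*The bettors' constraints:* By switching from $0$ to $1$, bettor $D$ gains at least $\mathbb P(M\in D)-|D|/|\mathcal S|$, so this quantity is at most $\epsilon$. Taking $D=\{m\in\mathcal S:\mathbb P(M=m)>1/|\mathcal S|\}$ gives
$$\sum_{m\in\mathcal S}\min\{\mathbb P(M=m),1/|\mathcal S|\}\ge1-2\epsilon.$$
We can therefore choose numbers $\rho(m,b)$, for $m\in\mathcal S$ and $b\in[L]$, with total at least $1-2\epsilon$ and
$$0\le\rho(m,b)\le\min\{\mathbb P(M=m,B=b),\,1/|\mathcal S|\}.$$

*The workers' constraints:* At a pair $(m,b)$ with $m^i=1$, worker $i$ gains at least $\frac12(1-\sigma(i\mid m-\mathbf e_i,b))\ge0$ by switching to $0$. Hence
$$\sum_{m\in\mathcal S:\,m^i=1}\ \sum_b\rho(m,b)\big(1-\sigma(i\mid m-\mathbf e_i,b)\big)\le2\epsilon.$$
Sum this over the $n$ workers. Each $m$ appears $w$ times. The vectors $y=m-\mathbf e_i$ have $w-1$ ones, and $\sum_i\sigma(i\mid y,b)\le1$ for each $(y,b)$. Thus
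$$2\epsilon n\ge w(1-2\epsilon)-\frac{L}{|\mathcal S|}\binom n{w-1}=w\Big(1-2\epsilon-\frac L{n-w+1}\Big).$$
Since $n-w+1\ge n/2$, $2\epsilon\le1/8$ and $2\epsilon k\le1/4$,
$$L\ge(n-w+1)(1-2\epsilon-2\epsilon k)\ge n/4=kw/4.\qquad∎$$

## Appendix E: Proof of the Lower Bound in Theorem 3

Let $n=\lfloor\log_2\log_2(K/2)\rfloor\ge1$, so that $n+2^{2^n}\le K$.

*The instance:* We use a test instance with $n$ workers, rewarded and fined as in Appendix D, and one bettor for each $D\subseteq\{0,1\}^n$. The state is a set $\Theta\subseteq[n]$. With probability $1/2$ it equals $[n]$. Otherwise its size is uniform on $[n]$, and it is uniform given its size.

Put $V^i=\mathbb 1\{M^i=1\}$ for $i\in[n]$. Worker $i$ is prescribed action $V^i$ if $i\in\Theta$ and action $0$ otherwise. All other agents are always prescribed action $0$ and have $F^i=0$. When $\Theta=[n]$, bettor $D$ receives $|D|/2^n$ for action $0$ and $\mathbb 1\{u^{1:n}\in D\}$ for any other action. All other rewards of non-workers are zero. The designer receives $\mathbb 1\{A_2=0\}$.

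The standard strategy that sends independent uniform bits to the workers and zeros to everyone else satisfies CISR and has $J=1$. Consider an $L$-receipt strategy that satisfies $\epsilon$-CISR and has $J\ge1-\epsilon$.

*The messages have high entropy:* Bettor $D$ can always play $1$, so $\mathbb P(V\in D)-|D|/2^n\le2\epsilon$ for all $D$. Thus $V$ can be coupled with a uniform vector so that the two differ with probability at most $2\epsilon$. Fano's inequality gives
$$H(V)\ge(1-2\epsilon)n-1.\tag{9}$$

*The receipt carries most of this entropy:* For $\theta\subseteq[n]$ and $i\in\theta$, let $U(\theta,i)$ be the action vector with entries $V^j$ for $j\in\theta\setminus\{i\}$ and zeros elsewhere. Predict $V^i$ from $(V^{\theta\setminus\{i\}},B)$ by guessing $1$ with probability $\sigma(i\mid\theta,U(\theta,i),B)$. Let $\eta(\theta,i)$ be the probability that this guess is wrong.

An error with $V^i=1$ corresponds to worker $i$ playing $0$ instead of $1$ in state $\theta$ and escaping the fine. Worker $i$ can always play $0$, so these errors, weighted by $\mathbb P(\Theta=\theta)$, have total probability at most $2\epsilon$ for each $i$. An error with $V^i=0$ corresponds to worker $i$ being fined although everyone complied. Summed over $i$, these errors have weighted probability at most $1-J\le\epsilon$. Hence
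$$\sum_\theta\mathbb P(\Theta=\theta)\sum_{i\in\theta}\eta(\theta,i)\le3\epsilon n.$$
Let $\eta_k$ be the average of $\eta(\theta,i)$ over $|\theta|=k$ and $i\in\theta$. The left side is at least $\frac1{2n}\sum_kk\eta_k$, so $\sum_kk\eta_k\le6\epsilon n^2$. Splitting the indices at $2\sqrt\epsilon\,n$ gives
$$\sum_{k=1}^n\eta_k\le2\sqrt\epsilon\,n+\frac{6\epsilon n^2}{2\sqrt\epsilon\,n}=5\sqrt\epsilon\,n.$$

By Fano's inequality, $H(V^i\mid V^{\theta\setminus\{i\}},B)\le H_2(\eta(\theta,i))$. Apply the chain rule to $H(V\mid B)$ and average over all orderings of the workers. Since $H_2$ is concave, and increasing on $[0,1/2]$,
$$H(V\mid B)\le\sum_{k=1}^nH_2(\eta_k)\le nH_2(5\sqrt\epsilon).\tag{10}$$
Combining (9) and (10),
$$\log_2L\ge H(V)-H(V\mid B)\ge\big(1-2\epsilon-H_2(5\sqrt\epsilon)\big)n-1.\qquad∎$$

## References

[1] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, 2011.

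[2] D. Bergemann and S. Morris, "Information design: A unified perspective," *Journal of Economic Literature*, vol. 57, no. 1, 2019.

[3] R. B. Myerson, "Multistage games with communication," *Econometrica*, vol. 54, no. 2, 1986.

[4] F. Forges, "An approach to communication equilibria," *Econometrica*, vol. 54, no. 6, 1986.

[5] D. Rahman and I. Obara, "Mediated partnerships," *Econometrica*, vol. 78, no. 1, 2010.

[6] M. Bernasconi, M. Castiglioni, A. Marchesi, and M. Mutti, "Persuading farsighted receivers in MDPs: The power of honesty," in *Advances in Neural Information Processing Systems*, 2023.

[7] J. Gan, R. Majumdar, D. Mandal, and G. Radanovic, "Stochastic principal-agent problems: Efficient computation and learning," arXiv:2306.03832.

[8] J. Gan and R. Majumdar, "Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games," arXiv:2506.07186.

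[9] R. Sun and A. Nayyar, "Messaging strategies for incentivizing agents in dynamic systems," arXiv:2508.00188.

[10] A. Nayyar, A. Gupta, C. Langbort, and T. Başar, "Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, 2014.

[11] F. Germano and G. Lugosi, "Existence of sparsely supported correlated equilibria," *Economic Theory*, vol. 32, 2007.

[12] Y. Babichenko, S. Barman, and R. Peretz, "Empirical distribution of equilibrium play and its testing application," arXiv:1310.7654.

[13] A. D. Wyner, "Recent results in the Shannon theory," *IEEE Transactions on Information Theory*, vol. 20, no. 1, 1974.

[14] H. S. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Transactions on Information Theory*, vol. 22, no. 5, 1976.

[15] R. C. Bose, S. S. Shrikhande, and E. T. Parker, "Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture," *Canadian Journal of Mathematics*, vol. 12, 1960.

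[16] P. R. J. Östergård, "On a hypercube coloring problem," *Journal of Combinatorial Theory, Series A*, vol. 108, 2004.

[17] J. I. Kokkala and P. R. J. Östergård, "The chromatic number of the square of the 8-cube," *Mathematics of Computation*, vol. 87, 2018.

[18] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Mathematical Journal*, vol. 113, no. 3, 2002.

[19] J. Friedman and J.-P. Tillich, "Generalized Alon–Boppana theorems and error-correcting codes," *SIAM Journal on Discrete Mathematics*, vol. 19, no. 3, 2005.

[20] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Transactions on Information Theory*, vol. 42, no. 1, 1996.

[21] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra and its Applications*, vol. 199, 1994.
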